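# RELAY: REACHING ANY PARETO POINT FROM A SINGLE-OBJECTIVE SOLVER IS POLYNOMIAL FOR MARKOV ACTORS BUT EXPONENTIAL FOR STATIONARY ACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-objective reinforcement learning (MORL) is expected to deliver whichever point of the Pareto front a user requests. In large state spaces, however, known guarantees either return a lottery over policies or assume more than the solvability of single-objective problems. We determine what that solvability alone provides, for $m$ objectives and effective horizon $H$.

First, suppose that a solver returns a $\delta$-optimal policy for any linear scalarization, from any state distribution reached by a Markov policy. Our algorithm RELAY then solves any given weighted-Chebyshev problem to accuracy $H\delta+\varepsilon$ with $\widetilde O(mH)$ solver calls, regardless of the number of states and of the function class. Its output reads only the current state and the time.

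Second, dropping the time input has an exponential price. We construct two-action problems in which the exact optimal actor and $Q$-critic of every linear scalarization are known, and an optimal stationary actor with $2m$ parameters exists. Learning any near-optimal stationary policy nevertheless takes $2^{\Omega(m)}$ samples, even with a generative model, at $H=O(m\log m)$ and $\varepsilon=\Theta(1/m)$. Given policies that solve the linear scalarizations from every state, $(mH/\varepsilon)^{O(m)}$ samples always suffice. We show that this exponent is optimal up to a constant factor.

## 1 INTRODUCTION

**1) Background and Motivations:** The return vectors of a multi-objective Markov decision process (MOMDP) form a convex set, so every Pareto-optimal policy maximizes some weighted sum of the rewards (Lu et al., 2023). This suggests that MORL should be no harder than ordinary RL. The obstacle is that a whole face of the front may maximize the same sum, and an RL algorithm returns an arbitrary point of that face. The weighted-Chebyshev (WC) scalarization specifies which point is wanted (Qiu et al., 2024).

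The recent SWEEP algorithm (Anonymous, 2027) trains a stationary deep actor on a smoothed WC objective, aiming at global convergence for every preference. It illustrates the first of two limitations in the present theory:

(1) Guarantees for stationary actors use extra hypotheses. The analysis of SWEEP assumes a Polyak–Łojasiewicz (PL) inequality for the scalarized objective itself (its Assumption 6). Other analyses need accurate critics for all iterates, or a solver for a regularized problem. It has been unclear whether any such hypothesis is necessary.

(2) Black-box reductions need only a single-objective solver (Miryoosefi et al., 2019; Zahavy et al., 2021). They return a *mixture*, which draws one policy per episode and must remember the draw. The classical conversion to a memoryless policy uses ratios of state occupancies (Derman & Strauch, 1966), which are generally unavailable in large state spaces.

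This leads to the following question:

> **(Q):** If every linear scalarization can be solved, what does it cost to reach a requested Pareto point with an actor that has no memory?

**2) Technical Challenges.**

- Redrawing the policy at every step does not reproduce a mixture. The return is nonlinear in the sampling weights, because each policy acts in states produced by the others.
- A lower bound must make the return of randomized policies hard to predict while leaving every optimal $Q$-function unchanged. Otherwise the critics would reveal the difficulty.
- Standard lower bounds for Brouwer fixed points let the adversary move away from one point proposed by the learner. In our construction a single policy can succeed against a whole line of responses, so the adversary must avoid lines.

**3) Main Contributions.**

(1) We reduce WC problems to single-objective RL with polynomial overhead and a **Markov** output (Theorem 1). The solver must work from the state distributions that our algorithm reaches. We assume no PL inequality, Fisher condition, coverage or density estimator.

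(2) We prove that a **stationary** output can require exponentially many samples (Theorem 2). This holds even when all optimal $Q$-functions are known and the actor class contains an exact solution. The hard instances have a known $Q^*$-preserving state aggregation, a standard model in which single-objective RL is tractable.

(3) Given policies that solve the linear scalarizations from every state, we show that the worst-case sample complexity for stationary actors is a power of $mH/\varepsilon$ with exponent $\Theta(m)$ (Corollary 1).

To our knowledge, these three results are new. We do not prove that gradient descent trains a given network: single-objective training is the primitive of our reduction.

## 2 RELATED WORK

**1) Reductions to Single-Objective RL:** Playing a no-regret learner against an RL solver is a standard way to obtain mixtures (Syed & Schapire, 2007; Miryoosefi et al., 2019; Zahavy et al., 2021), and our inner loop is this method. Mixtures can be avoided by regularizing the problem (Ding et al., 2023; Gladin et al., 2023) or by adding dual variables to the state (Calvo-Fullana et al., 2024). Fixing one time step after another is borrowed from forward training in imitation learning (Ross & Bagnell, 2010). Beutler & Ross (1985), for one constraint, and Wakuta (1999), for vector rewards, showed that per-step randomization among exactly optimal policies attains the desired trade-off. Our Proposition 1 is a robust version of that fact.

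**2) Lower Bounds:** Our proof adapts the path constructions of Lin & Sternfeld (1985) and Hirsch et al. (1989), random chain arguments (Carmon et al., 2020), and random state labels (Krishnamurthy et al., 2016). Our triangle gadget is related to the obstruction to path-independent choice of Kalai & Megiddo (1980). Daskalakis et al. (2023) separate stationary from non-stationary equilibria computationally in multi-player games. Our separation is statistical and has one agent. Krishnamurthy et al. (2025) and Li (2026) prove hardness of single-objective policy learning, whereas all linear scalarizations of our instances are solved in advance.

**3) MORL Algorithms:** Qiu et al. (2024) treat WC scalarization in tabular problems. Wang (2026) determines, up to logarithms, the tabular generative-model complexity of serving all linear preferences. Ganesh & Aggarwal (2026) analyze natural policy gradient for concave scalarizations, and Kubo et al. (2026) study preference-conditioned coverage of the front. Appendix A gives a comparison.

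## 3 MULTI-OBJECTIVE REINFORCEMENT LEARNING: A PRIMER

### 3.1 THE MORL PROBLEM

An MOMDP has states $\mathcal S$, actions $\mathcal A$, a kernel $P$, an initial distribution $\rho$, a discount $\gamma$, and rewards $r:\mathcal S\times\mathcal A\to[0,1]^m$ with $m\ge2$. The sets $\mathcal S$ and $\mathcal A$ are finite, but none of our upper bounds depends on their sizes. Put $H=1/(1-\gamma)$ and

$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1]^m .$$

Let $\Delta_m$ be the probability simplex and $W=\{w\ge0:\|w\|_1\le1\}$. For $w\in W$, the functions $V_w^\pi$, $V_w^*$ and $Q_w^*$ are the values of the reward $\langle w,r\rangle$, also normalized by $1-\gamma$. Each is 1-Lipschitz in $w$ for the $\ell_1$ norm.

Our algorithms run episodes from $\rho$ and may restart at any time. Our lower bound also allows a *generative model*, where one query returns a sample of $\rho$ or of $P(\cdot\mid s,a)$ for any chosen $(s,a)$.

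### 3.2 MARKOV AND STATIONARY ACTORS

**Definition 1.** A general policy may use the history and private randomness. A *Markov* policy draws $a_t$ from a rule $\pi_t(\cdot\mid s_t)$. It is *stationary* if the rule does not depend on $t$. A *blend* of stationary policies $\sigma_1,\dots,\sigma_K$ is a rule $\sum_k\alpha_k\sigma_k(\cdot\mid s)$ whose weights $\alpha\in\Delta_K$ do not depend on $s$.

If the $\sigma_k$ are networks, a blend places them side by side and averages their output probabilities.

**Lemma 1.** *If a stationary $\pi$ satisfies $\sum_a\pi(a\mid s)Q_w^*(s,a)\ge V_w^*(s)-e$ for all $s$, then $V_w^\pi\ge V_w^*-He$.*

This follows from $\|V_w^*-V_w^\pi\|_\infty\le e+\gamma\|V_w^*-V_w^\pi\|_\infty$. We also use a standard coupling bound: two stationary policies within total variation $\xi$ at every state have returns within $H\xi$ in every coordinate.

### 3.3 WEIGHTED-CHEBYSHEV SCALARIZATION FOR MORL

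For a preference $p\in(0,1]^m$ and a reference point $z\in[0,1]^m$, define

$$g(\pi)=p\odot(z-J(\pi)),\qquad G(\pi)=\max_i g_i(\pi),\qquad G^*=\inf_\pi G(\pi),$$

where the infimum is over general policies. These problems reach the entire front. Indeed, if $z$ is a Pareto point and $p=\mathbf 1$, then $G(\pi)\le G^*+\varepsilon$ implies $J(\pi)\ge z-\varepsilon\mathbf 1$. We will not need to smooth $G$.

## 4 THE RELAY ALGORITHM

**1) Algorithm Overview:** RELAY has two loops. The inner loop finds a good mixture for the remaining time. The outer loop keeps only the first step of that mixture and then solves the problem again. Write $\pi_{<t}$ for the rules already fixed, $\nu_t$ for the resulting law of $s_t$, and $\pi_{<t}\circ\sigma$ for the policy that continues with $\sigma$.

> **Algorithm 1** RELAY.
>
> **Input:** $p$, $z$ and $\varepsilon\in(0,1)$. Set $L=\lceil H\log(2/\varepsilon)\rceil$ and $\eta=\varepsilon/(6L)$.
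>
> **For** $t=0,\dots,L-1$:
> 1. Obtain $(\sigma_k,\hat g_k)_{k\le K}$ from Algorithm 2.
> 2. Take a basic optimal solution $\alpha$ of the linear program $\min_{\alpha\in\Delta_K}\max_i\sum_k\alpha_k\hat g_{k,i}$.
> 3. Set $\pi_t=\sum_k\alpha_k\sigma_k$.
>
> **Output:** $(\pi_t)_{t\ge0}$, with $\pi_t=\pi_{L-1}$ for $t\ge L$.

> **Algorithm 2** Search over linear scalarizations.
>
> **For** $k=1,\dots,K$:
> 1. Choose $\lambda_k\in\Delta_m$ by one of the two rules below.
> 2. Call the solver with weight $\lambda_k\odot p$ and start distribution $\nu_t$, obtaining $\sigma_k$.
> 3. Estimate $g(\pi_{<t}\circ\sigma_k)$ by $\hat g_k\in[-1,1]^m$, to accuracy $\eta$ in every coordinate.

**2) The Search Component:** The *exponential rule* takes $\lambda_{k,i}\propto\exp(\eta\sum_{k'<k}\hat g_{k',i})$ and $K=\lceil2\eta^{-2}\log m\rceil$.

The *centroid rule* takes $\lambda_k$ to be the centroid of

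$$C_k=\{\lambda\in\Delta_m:\langle\lambda-\lambda_{k'},\hat g_{k'}\rangle>0\text{ for all }k'<k\},$$

with $K=\lceil3m\log(2/\eta)\rceil$. It stops early if $C_k$ is empty.

**3) The Actor Component:** A basic solution has at most $m$ positive weights. Each rule $\pi_t$ therefore blends at most $m$ outputs of the solver, and the whole actor stores at most $mL$ of them.

**Remark 1.** The solver obtains a sample of $\nu_t$ by running $\pi_{<t}$. No occupancy is ever estimated.

**Remark 2.** If the state records the time, as in episodic tasks and token generation, the output is an ordinary stationary policy.

## 5 THEORETICAL ANALYSIS

We state two versions of the hypothesis that linear scalarizations are solvable, followed by our results.

**Assumption 1 (Solver).** Given $w\in W$ and a Markov prefix $\pi_{<t}$, the solver returns a stationary $\sigma$ with $\mathbb E_{s\sim\nu_t}[V_w^*(s)-V_w^\sigma(s)]\le\delta$.

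**Assumption 2 (Uniform Solver).** Given $w\in W$, the solver returns a stationary $\sigma_w$ with $V_w^*(s)-V_w^{\sigma_w}(s)\le\delta$ for all $s$.

Assumption 2 implies Assumption 1. For a solver that can fail, its failure probabilities are added to those below.

**Theorem 1 (Markov Actors).** *Under Assumption 1, for every $p$, $z$ and $\varepsilon,\beta\in(0,1)$, RELAY returns a Markov policy $\pi$ such that, with probability at least $1-\beta$,*

$$G(\pi)\le G^*+H\delta+\varepsilon .$$

*It makes at most $LK$ solver calls, each followed by $O(\eta^{-2}\log(mLK/\beta))$ evaluation episodes. The centroid rule gives $LK=O(mH\log^2(2H/\varepsilon))$. The exponential rule gives $LK=O(L^3\varepsilon^{-2}\log m)$ and polynomial computation outside the solver.*

In particular, the centroid rule turns a solver that uses $\widetilde O(\delta^{-2})$ episodes into an MORL algorithm that uses $\widetilde O(\varepsilon^{-2})$ episodes, up to polynomial factors in $m$ and $H$.

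The key idea is that a mixture and the corresponding blend agree on their first step. Fixing that step keeps the mixture's return attainable, and the solver then finds a new way to attain it. A solver that works only from $\rho$ would not suffice, even for $m=2$ (Remark 3 in Appendix D).

**Proposition 1 (Stationary Actors: Upper Bound).** *Under Assumption 2, for every $p$, $z$ and $\varepsilon,\beta\in(0,1)$, some blend $\pi$ of $m$ solver outputs satisfies $G(\pi)\le G^*+H\delta+\varepsilon$. Such a blend can be found with probability $1-\beta$ using $(mH/\varepsilon)^{O(m)}\log(2/\beta)$ solver calls and transitions.*

Our main result shows that the exponential cost cannot be avoided, even with exact critics.

**Theorem 2 (Stationary Actors: Lower Bound).** *There is an absolute constant $C$ with the following property. Let $m\ge C$ be a multiple of three, let $q\ge C$ be an integer, and take $p=z=\mathbf 1$. There is a family of two-action MOMDPs that share their states, their rewards, a horizon $H\le q^Cm\log m$, and a partition of the states into $2m$ cells, such that:*

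*(a) For every $w\in W$, the function $Q_w^*(s,a)$ is the same in all members and depends on $s$ only through its cell.*

*(b) Every member has a stationary policy that depends only on the cell and attains $G^*$.*

*(c) Consider any randomized learner that knows the family, makes at most $q^{m/300}$ generative-model queries, and returns an arbitrary stationary policy $\pi$. On some member, with probability at least $9/10$,*

$$G(\pi)\ge G^*+q^{-C}/m .$$

Fixing $q$ gives a $2^{\Omega(m)}$ bound at $H=O(m\log m)$ and $\varepsilon=\Theta(1/m)$. The optimal returns in these instances are of order $1/m$, so this is a constant relative accuracy. We have not optimized the constants.

**Corollary 1.** *Under Assumption 2 with $\delta=0$, a Markov policy with $G(\pi)\le G^*+\varepsilon$ can be learned from $\widetilde O(mH^3/\varepsilon^2)$ episodes. A stationary one can be learned from $(mH/\varepsilon)^{O(m)}$ transitions. For an absolute $c>0$ and every sufficiently large multiple $m$ of three, there are arbitrarily large values of $H/\varepsilon$ at which a stationary one requires $(mH/\varepsilon)^{cm}$ transitions.*

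*Proof.* The upper bounds are Theorem 1 and Proposition 1. For the lower bound, take $q\ge m$ and $\varepsilon=q^{-C}/(2m)$ in Theorem 2, so that $mH/\varepsilon\le q^{2C+5}$. By (a), the greedy policies of $Q_w^*$ form an exact uniform solver that reveals nothing about the member. ∎

The idea behind Theorem 2 is that a stationary actor cannot distinguish a test from the real task. The environment first measures the actor's action probabilities and then responds to them. Reaching the target thereby becomes a fixed-point problem. The responses affect only randomized policies, so the optimal critics carry no information about them.

Consequently, a polynomial guarantee for a stationary actor cannot follow from solvability of the linear scalarizations and representability of the solution. Some further hypothesis, such as the PL inequality used for SWEEP, is necessary.

## 6 CONCLUSION

Given a solver that works from reachable start distributions, any Pareto point can be approached by a Markov actor with polynomial overhead. For a stationary actor, the worst-case cost is exponential in the number of objectives, even when all optimal actors and critics are known. The lower bound uses very large state spaces, as it must, since tabular MORL is polynomial. It does not apply when accurate critics are available for all policies, or when entropy-regularized problems can be solved. This paper is theoretical and reports no experiments.

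## REFERENCES

Anonymous. SWEEP: Achieving global convergence and enabling Pareto front exploration for deep neural MORL. Under review, 2027.

F. Beutler and K. Ross. Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.*, 1985.

M. Calvo-Fullana, S. Paternain, L. Chamon, and A. Ribeiro. State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards. *IEEE Trans. Automatic Control*, 2024.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.

C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.

D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*, 2023.

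S. Ganesh and V. Aggarwal. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518, 2026.

E. Gladin et al. Algorithm for constrained Markov decision process with linear convergence. *AISTATS*, 2023.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

E. Kalai and N. Megiddo. Path independent choices. *Econometrica*, 1980.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

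A. Kubo, K. Nakanishi, and S. Ishii. A single deep preference-conditioned policy for learning Pareto coverage sets. arXiv:2605.08946, 2026.

G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.*, 1985.

H. Lu, D. Herman, and Y. Yu. Multi-objective reinforcement learning: Convexity, stationarity and Pareto optimality. *ICLR*, 2023.

S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

S. Qiu, D. Zhang, R. Yang, B. Lyu, and T. Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

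K. Wakuta. A note on the structure of value spaces in vector-valued Markov decision processes. *Math. Methods Oper. Res.*, 1999.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

# APPENDIX

## A COMPARISON WITH RELATED WORK

Table 1: Requirements and outputs of different approaches.

| Work | Main requirement | Output | Cost |
|---|---|---|---|
| Miryoosefi et al. (2019); Zahavy et al. (2021) | Solver from $\rho$ | Mixture | Polynomial |
| Gladin et al. (2023) | Solving entropy-regularized problems | Stationary | Polynomial |
| Anonymous (2027) | PL inequality for the WC objective, among others | Stationary | $O(1/T)$ rate plus error terms |
| **Theorem 1** | Solver from reachable distributions | **Markov** | $\widetilde O(mH)$ calls |
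| **Corollary 1** | Exact solver from all states | **Stationary** | Exponent $\Theta(m)$ in $mH/\varepsilon$ |

## B PROOF OF THEOREM 1

We first analyze the search, then a single stage, and finally sum the errors.

**Step A. Analyze the Search.** To estimate a return, stop an episode at time $t$ with probability $(1-\gamma)\gamma^t$ and record the last reward. This gives an unbiased estimate in $[0,1]^m$. By Hoeffding's inequality and a union bound, $\lceil\log(2mLK/\beta)/(2\eta^2)\rceil$ fresh episodes per call make all estimates $\eta$-accurate with probability $1-\beta$. We work on this event.

We claim that both rules ensure

$$\min_k\langle\lambda,\hat g_k\rangle\le\max_k\langle\lambda_k,\hat g_k\rangle+\eta\qquad\text{for all }\lambda\in\Delta_m.\tag{1}$$

For the exponential rule, the standard regret bound for gains in $[-1,1]$ is

$$\sum_k\langle\lambda-\lambda_k,\hat g_k\rangle\le\frac{\log m}{\eta}+\frac{\eta K}{2}\le\eta K,$$

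which implies (1).

For the centroid rule, a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). The final set therefore has less than $(\eta/2)^{m-1}$ times the volume of $\Delta_m$. Hence some point $\lambda'$ of $\lambda+\frac\eta2(\Delta_m-\lambda)$ was discarded, meaning that $\langle\lambda',\hat g_k\rangle\le\langle\lambda_k,\hat g_k\rangle$ for some $k$. Since $\|\lambda-\lambda'\|_1\le\eta$, (1) follows.

**Step B. Control One Stage.** Let $G_t^*$ be the infimum of $G$ over general policies that begin with $\pi_{<t}$, so that $G_0^*=G^*$. Put $g_k=g(\pi_{<t}\circ\sigma_k)$ and $w=\lambda_k\odot p$.

All policies $\pi'$ that begin with $\pi_{<t}$ have the same expected rewards before time $t$. From time $t$ on, their normalized $w$-return is at most $\gamma^t\mathbb E_{\nu_t}V_w^*$. Assumption 1 thus gives

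$$\langle\lambda_k,g_k\rangle\le\langle\lambda_k,g(\pi')\rangle+\gamma^t\delta\le G(\pi')+\gamma^t\delta .$$

Take the infimum over $\pi'$. Then (1), the minimax theorem and the accuracy of the estimates yield

$$\max_i\sum_k\alpha_kg_{k,i}\le G_t^*+\gamma^t\delta+3\eta.\tag{2}$$

Now consider the following general policy. It follows $\pi_{<t}$ and draws $a_t$ from $\pi_t$. It then draws $k$ with probability proportional to $\alpha_k\sigma_k(a_t\mid s_t)$ and follows $\sigma_k$ forever.

By Bayes' rule, its trajectory has the same law as if $k\sim\alpha$ had been drawn before $a_t$. Its vector $g$ is therefore $\sum_k\alpha_kg_k$. This policy begins with $\pi_{<t+1}$, so (2) gives

$$G_{t+1}^*\le G_t^*+\gamma^t\delta+3\eta .$$

**Step C. Complete the Proof.** Summing gives $G_L^*\le G^*+H\delta+\varepsilon/2$. Any two policies that begin with $\pi_{<L}$ have returns within $\gamma^L\le\varepsilon/2$ in every coordinate. The output therefore satisfies $G(\pi)\le G_L^*+\varepsilon/2$. The counts follow from the definitions of $L$, $\eta$ and $K$. ∎

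## C PROOF OF PROPOSITION 1

**Step A. Interpolate the Solver.** Let $\ell=\lceil8mH/\varepsilon\rceil$. The Freudenthal triangulation of order $\ell$ divides $\Delta_m$ into $\ell^{m-1}$ simplices of $\ell_1$-diameter at most $m/\ell$. At each vertex $\lambda'$, call the solver with $w'=\lambda'\odot p$.

For $\lambda\in\Delta_m$, let $\pi^\lambda$ blend the outputs at the vertices of a simplex containing $\lambda$, using the barycentric coordinates of $\lambda$ as weights. This policy is continuous in $\lambda$. Each vertex policy satisfies

$$\sum_a\sigma_{w'}(a\mid s)Q_{w'}^*(s,a)\ge V_{w'}^{\sigma_{w'}}(s)\ge V_{w'}^*(s)-\delta .$$

Replacing $w'$ by $\lambda\odot p$ in $Q^*$ and $V^*$ costs at most $2m/\ell$. Averaging over the vertices and applying Lemma 1 gives

$$\langle\lambda,g(\pi^\lambda)\rangle\le\inf_\pi\langle\lambda,g(\pi)\rangle+H\delta+\varepsilon/4\le G^*+H\delta+\varepsilon/4.\tag{3}$$

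**Step B. Find a Fixed Point.** By Brouwer's theorem, the map $\lambda\mapsto\mathrm{Proj}_{\Delta_m}(\lambda+g(\pi^\lambda))$ has a fixed point. At that point, $\langle\lambda,g(\pi^\lambda)\rangle=\max_ig_i(\pi^\lambda)$. Hence (3) bounds $G(\pi^\lambda)$.

To find a good blend, enumerate all simplices and all weights that are multiples of $1/\ell$. There are at most $(\ell+1)^{2m}$ candidates. One has return within $Hm/\ell\le\varepsilon/8$ of the fixed-point policy. Estimate every candidate's return to accuracy $\varepsilon/4$, using episodes truncated at length $O(H\log(2/\varepsilon))$, and return the best. The total error beyond $H\delta$ is at most $\varepsilon/4+\varepsilon/8+\varepsilon/2<\varepsilon$. ∎

## D PROOF OF THEOREM 2

Steps A–C construct a random member of the family. Step D shows that the learner cannot find a policy that balances the objectives, and Step E converts this into a bound on $G$.

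Throughout, $n=m/3$, both $n$ and $q$ exceed a sufficiently large absolute constant, and $O(\cdot)$ hides only absolute constants. Put

$$T=\lfloor q^{n/100}\rfloor,\qquad\zeta=q^{-16},\qquad k=\lceil q^{95}\log(18n)\rceil,\qquad H=24kn/\zeta,\qquad o=(\tfrac13,\tfrac13,\tfrac13).$$

**Step A. The Visible Part of the Environment.**

The objectives are indexed by $(i,l)\in[n]\times[3]$. Block $i\in[n]$ has six cells: three *doors* $j\in[3]$ and three *pairs* $\{j,l\}\subset[3]$.

- At door $j$, the reward is zero. The two actions lead to the two pairs of the same block that contain $j$.
- At a pair, the action selects one of its elements $l$, called the *outcome*. Objective $(i,l)$ receives $\gamma^{2(n-i)}$ and all others receive zero. The process then moves to a door of block $i+1$, counted modulo $n$.

The process starts at door 1 of block 1. A *round* is one pass through the $n$ blocks. Step C specifies how the next door is chosen.

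Fix $w$, and let $(U_i)$ solve the cyclic system

$$U_i=\gamma(1-\gamma)\gamma^{2(n-i)}\max_lw_{il}+\gamma^2U_{i+1}.$$

Assign the value $U_i$ to every door of block $i$. Assign the value $(1-\gamma)\gamma^{2(n-i)}\max(w_{ij},w_{il})+\gamma U_{i+1}$ to its pair $\{j,l\}$. The two pairs offered at any door cover $[3]$, so these values solve the Bellman optimality equation however the doors are chosen. This proves (a).

Call a stationary policy *cellwise* if it depends only on the cell. Cellwise policies form a compact convex set that contains a greedy policy of every $Q_w^*$. Proposition 1 with $\delta=0$ and $\varepsilon\to0$ therefore proves (b).

For any policy, the three returns of block $i$ are

$$J_{i\cdot}=\omega\sum_{h\ge0}(1-\gamma^{2n})\gamma^{2nh}\,Y_{i,h},\qquad\omega=\frac{(1-\gamma)\gamma^{2n-1}}{1-\gamma^{2n}}\ge\frac1{4n},\tag{4}$$

where $Y_{i,h}\in\Delta_3$ is the law of the outcome of block $i$ in round $h$. Thus $J_{i\cdot}/\omega\in\Delta_3$. Drawing $l$ uniformly once and always steering to it gives $J_{i\cdot}=\omega o$. Hence $G^*=1-\omega/3$.

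A *profile* is an array $x=(x_{ij})_{i\in[n],j\in[3]}$ of points of $\Delta_3$. In the profile of a cellwise policy, $x_{ij}$ is the law of the outcome when block $i$ is entered through door $j$.

**Lemma 2.** *There is an absolute $c_0>0$ such that the profile of every cellwise policy satisfies $\max_j\|x_{ij}-o\|_\infty\ge c_0$ for every $i$.*

*Proof.* Let $y_{12},y_{13},y_{23}$ be the outcome laws at the three pairs of block $i$. They lie on the boundary of $\Delta_3$, so none equals $o$. Each $x_{ij}$ lies on the segment joining the two $y$'s whose index contains $j$.

If all three $x_{ij}$ were equal to $o$, the nonzero vectors $y_{12}-o$, $y_{13}-o$ and $y_{23}-o$ would point in pairwise opposite directions. This is impossible. The policy in one block ranges over the compact set $[0,1]^6$, so a uniform $c_0$ exists. ∎

All doors have the same optimal value, but no cellwise policy produces balanced outcomes from all three. The environment will exploit this through its choice of door.

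**Step B. A Lipschitz Map without Approximate Fixed Points.**

**Lemma 3.** *There is a map $\Psi$ from finitely supported real sequences $c=(c_0,c_1,\dots)$ to probability sequences with at most three nonzero entries such that:*

*(i) $\|\Psi(c)-\Psi(c')\|_1\le400\|c-c'\|_\infty$;*

*(ii) if $c$ is supported on $\{0,\dots,j\}$, then $\Psi(c)$ is supported on $\{0,\dots,j+2\}$;*

*(iii) $\|\Psi(c)-c\|_\infty>1/40$ for every $c$.*

*Proof.* For $\tau\ge0$, put $\Gamma(\tau)_t=(1-|\tau-t|)_+$. This is the polygonal curve through the unit vectors. Let $d(c)=\inf_\tau\|c-\Gamma(\tau)\|_\infty$. When $d(c)<1/8$, define

$$\tau(c)=\frac{\sum_tt\,(c_t-1/4)_+}{\sum_t(c_t-1/4)_+}.$$

On a ball $\|c-\Gamma(\tau)\|_\infty<1/8$, only the one or two adjacent indices supporting $\Gamma(\tau)$ contribute, and the denominator exceeds $1/8$. On that ball, $|\tau(c)-\tau|\le1$ and $\tau(\cdot)$ is 8-Lipschitz.

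Define two piecewise linear functions of $d=d(c)$:

- $\theta=1$ for $d\le1/20$ and $\theta=0$ for $d\ge1/10$;
- $s=2$ for $d\le1/40$ and $s=-2$ for $d\ge1/20$.

Set

$$\Psi(c)=(1-\theta)\Gamma(0)+\theta\,\Gamma\big((\tau(c)+s)_+\big),$$

which means $\Gamma(0)$ when $\theta=0$. The curve $\Gamma$ is 2-Lipschitz in $\ell_1$. Thus $\Psi$ is locally Lipschitz everywhere, with constant $2\cdot20+2(8+160)\le400$. This gives (i). Property (ii) follows from $\tau(c)\le j$.

For (iii), suppose that $\|\Psi(c)-c\|_\infty\le1/40$.

If $\theta=1$, then $\Psi(c)$ lies on the curve, so $d\le1/40$ and $s=2$. Hence $c$ is within $1/40$ of $\Gamma(\tau(c)+2)$. This contradicts the bound $|\tau(c)-\tau|\le1$.

If $\theta<1$, then $d>1/20$, so $s=-2$ and $\Psi(c)$ is not on the curve. In particular $\Psi(c)\ne\Gamma(0)$, which forces $\theta>0$ and $\tau(c)>2$. Some index $t\ge\tau(c)$ has $c_t>1/4$, whereas $\Psi(c)_t=0$. This is again a contradiction. ∎

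**Step C. The Hidden Part of the Environment.**

**Step C.1. Door laws.** Let $I'$ and $I''$ be disjoint copies of $\{0,\dots,2T+2\}$, and put $I=I'\cup I''$. Let $I_j$ contain the indices numbered at most $j$ in both copies. Draw $v_{ti}$ independently and uniformly from $\Delta_3$, for $t\in I$ and $i\in[n]$.

For $a\in[0,1]^I$ with $\|a\|_1\le7$, define the door law

$$u_i(a)=e_1+\tfrac17\sum_ta_t(v_{ti}-e_1)\in\Delta_3 .$$

For a profile $x$, define the *imbalance*

$$R_x(a)=\max_i\Big\|\sum_ju_i(a)_j\,x_{ij}-o\Big\|_\infty+\Big(c_0-\min_i\max_j\|x_{ij}-o\|_\infty\Big)_+ .$$

It is 1-Lipschitz in $a$ for $\ell_1$ and 2-Lipschitz in $x$ for $\ell_\infty$. By Lemma 2, the second term vanishes on profiles of cellwise policies.

**Step C.2. The response.** Call a vector *sparse* if its entries lie in $[0,1]$ and at most six are nonzero. For a nonnegative function $R$ on the sparse vectors of an index set, define

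$$\chi_R(a)=\min\Big\{1,\ \big(2-q^{3+2|\mathrm{supp}\,a|}(R(a)+\zeta)\big)_+\Big\},\qquad\mathrm{Read}(R)_t=\Big(\sup_{a\text{ sparse}}a_t\chi_R(a)-\tfrac1{40}\Big)_+ .$$

Thus $\mathrm{Read}(R)$ records the coordinates used by near-zeros of $R$. It is $q^{15}$-Lipschitz in $R$ for the supremum norms, and

$$R(a)\le\zeta\ \Rightarrow\ \chi_R(a)=1,\qquad\chi_R(a)>0\ \Rightarrow\ R(a)+\zeta<2q^{-3}.\tag{5}$$

The response to a profile $x$ is $b(x)=b'+b''$, computed in two stages:

1. Apply $\mathrm{Read}$ to $R_x$ on the index set $I$, and keep the coordinates in $I''$. Apply $\Psi$ to obtain a vector $b''$ on $I''$.
2. Apply $\mathrm{Read}$ to $a\mapsto R_x(a+b'')$ on the index set $I'$. Apply $\Psi$ to obtain a vector $b'$ on $I'$.

In both stages, coordinates numbered above $2T+2$ are discarded. The first stage is $800q^{15}$-Lipschitz in $x$, and the second is $400q^{15}(2+800q^{15})$-Lipschitz. Hence

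$$\|b(x)-b(x')\|_1\le q^{31}\|x-x'\|_\infty.\tag{6}$$

**Step C.3. Memory and labels.** The environment keeps a *memory*, which is a list of at most $3kn$ outcomes. The list starts empty, and each outcome is appended until it is full. The next door is chosen after this update:

- If the list has length $h<3kn$, the door is $1+(\lfloor h/n\rfloor\bmod3)$. The first $3k$ rounds thus try every door of every block $k$ times.
- A full list, read according to this schedule, determines an empirical profile $\hat x$. The door of block $i$ is then drawn from $u_i(b(\hat x))$.

Let $\mathcal M$ be the set of memories, and let $D$ be an integer chosen in Step E. A state is a cell together with a *label* in $[D|\mathcal M|]$. A uniformly random $D$-to-one map $\phi$, independent of $v$, sends labels to memories. Initially and after every transition, the label is drawn afresh and uniformly from the labels of the current memory.

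The members of the family are indexed by $(v,\phi)$.

**Step D. The Learner Cannot Balance the Objectives.**

By averaging, it suffices to treat a deterministic learner that makes exactly $T$ queries on a random member. Let $\pi$ be its output. Let $\bar\pi$ be the cellwise policy obtained by averaging $\pi$ over all labels, and let $x^{\rm out}$ be the profile of $\bar\pi$. We prove that, with probability at least $19/20$,

$$R_{x^{\rm out}}(b(x^{\rm out}))>\zeta.\tag{7}$$

We use one elementary fact. If $f$ is affine on $\Delta_3$ with oscillation $\max f-\min f=h>0$, and $v$ is uniform on $\Delta_3$, then $f(v)$ has a triangular density bounded by $2/h$.

**Step D.1. Unseen coordinates create imbalance.** Let $E(x,j)$ be the following event. For every $a\in[0,1]^I$ with at most nine nonzero entries and $\|a\|_1\le7$, and for every $t\notin I_j$,

$$a_t\le q\,(R_x(a)+\zeta).\tag{8}$$

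We claim that for fixed $x$ and fixed $(v_t)_{t\in I_j}$,

$$\Pr[E(x,j)\text{ fails}]\le9\,(2q^{18}|I|)^9\,O(1/q)^n.\tag{9}$$

If the second term of $R_x$ is at least $c_0/2$, then (8) always holds. Otherwise, each block $i$ has a coordinate $l$ for which $f_i(u)=\sum_{j'}u_{j'}x_{ij'l}-1/3$ satisfies $\max_{\Delta_3}|f_i|\ge c_0/2$. If some $f_i$ has oscillation below $c_0/4$, then $R_x\ge c_0/4$ everywhere, and (8) again holds. So assume that every oscillation is at least $c_0/4$.

Fix $a$ and $t\notin I_j$ with $a_t>0$, and condition on all $v_{t'}$ with $t'\ne t$. Then $f_i(u_i(a))$ equals a constant plus $a_tf_i(v_{ti})/7$. It lies within $2a_t/q$ of zero with probability $O(1/q)$, independently over $i$. Therefore

$$\Pr[R_x(a)\le2a_t/q]\le O(1/q)^n .$$

Take a union bound over $t$ and over the admissible $a$ whose entries are multiples of $q^{-18}$. This costs the factor in (9).

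Outside the resulting bad event, consider any admissible $a$. If $a_t<\zeta$, then (8) is trivial. If $a_t\ge\zeta$, rounding $a$ down to the grid gives

$$R_x(a)\ge2(a_t-q^{-18})/q-9q^{-18}\ge a_t/q .$$

This proves (9).

**Step D.2. One query reveals at most two new indices in each copy.** Assume $E(x,j)$. Let $R$ be either function to which $\mathrm{Read}$ is applied in Step C.2, and let $t\notin I_j$ belong to its index set. By (8), every sparse $a$ satisfies $a_t\le q(R(a)+\zeta)$. In the second stage this uses that $a+b''$ has at most nine nonzero entries and $\ell_1$-norm at most 7.

There are two consequences. First, (5) shows that $\chi_R(a)>0$ forces $a_t\le2q^{-2}$, so $\mathrm{Read}(R)_t=0$.

Second, setting a nonzero $a_t$ to zero multiplies $R(a)+\zeta$ by at most $1+q\le q^2$, and it reduces the support size by one. It therefore does not decrease $\chi_R(a)$.

Hence both readouts are unchanged if their suprema are restricted to vectors supported on $I_j$. Let $b^{(j)}(x)$ be the response computed with these restricted suprema. By Lemma 3(ii), $b^{(j)}(x)$ is always supported on $I_{j+2}$. The laws $u_i(b^{(j)}(x))$ thus depend only on $x$ and $(v_t)_{t\in I_{j+2}}$.

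Now fix $\phi$ and the uniform random numbers used to sample transitions. Each query evaluates the response on at most one profile, which is determined by the query and $\phi$.

Consider a simulated run in which query $h$ is answered using $b^{(2h-2)}$. By induction, the profile $x_h$ of query $h$ depends on $v$ only through $(v_t)_{t\in I_{2h-2}}$. If the query involves no profile, let $x_h$ be an arbitrary fixed one. The same independence holds for $h=T+1$, with $x_{T+1}$ the output profile of the simulated run.

We may therefore apply (9) to each event $E(x_h,2h-2)$. If all $T+1$ events hold, the real and simulated runs coincide. In that case both readouts for $x^{\rm out}$ are supported on $I_{2T}$, so no coordinate is discarded in computing $b(x^{\rm out})$.

**Step D.3. Independent directions remain independent in some block.** For $y\in\mathbb R^I$, let $V_iy\in\mathbb R^2$ consist of the last two coordinates of $\sum_ty_tv_{ti}$. Consider pairs $y',y''\in[-1,1]^I$ such that:

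- each has at most twelve nonzero entries;
- $y'$ is supported on $I'$ and has an entry of at least $1/40$;
- $y''$ has an entry of at least $1/40$ at some $t''\in I''$.

Let $F$ be the event that every such pair has a block $i$ with

$$|\det(V_iy',V_iy'')|\ge q^{-2}.\tag{10}$$

Fix a pair, allowing $1/80$ in place of $1/40$. The first coordinate of $V_iy'$ lies within $1/q$ of zero with probability $O(1/q)$. Suppose that it does not, and condition on everything except $v_{t''i}$. This fixes $V_iy'$, since $t''\notin I'$.

The determinant is then affine in $v_{t''i}$, and it changes by at least $1/(80q)$ between $v_{t''i}=e_1$ and $v_{t''i}=e_3$. It thus lies within $2q^{-2}$ of zero with probability $O(1/q)$. The blocks are independent, so this happens in all blocks with probability at most $O(1/q)^n$.

Rounding $y'$ and $y''$ to multiples of $q^{-3}$ changes each determinant by $O(q^{-3})\le q^{-2}$. A union bound over rounded pairs gives

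$$\Pr[F\text{ fails}]\le(3q^3|I|)^{24}\,O(1/q)^n .$$

Since $|I|\le10T\le10q^{n/100}$, the probability that $F$ or any event of Step D.2 fails is at most

$$O(q^{0.24n+162})\cdot O(1/q)^n\le1/20 .$$

**Step D.4. Proof of (7).** Assume that all these events hold. Write $x=x^{\rm out}$ and $b=b(x)=b'+b''$, and suppose that $R_x(b)\le\zeta$.

Let $c$ be the first-stage readout on $I''$, so that $b''=\Psi(c)$. By (5), $\chi_{R_x}(b)=1$, and hence $c_t\ge b''_t-1/40$ for all $t\in I''$. Lemma 3(iii) then gives an index $t''\in I''$ with $c_{t''}>b''_{t''}+1/40$. By the definition of $\mathrm{Read}$ and (5), some sparse $a$ satisfies

$$R_x(a)<2q^{-3},\qquad a_{t''}>b_{t''}+1/40 .$$

The same argument in the second stage gives a sparse $a'$ on $I'$ and an index $t'\in I'$ with

$$R_x(a'+b'')<2q^{-3},\qquad a'_{t'}>b'_{t'}+1/40 .$$Apply $F$ to $y'=a'-b'$ and $y''=a-b$, obtaining a block $i$ that satisfies (10). For any $l$, regard $f(u)=\sum_ju_jx_{ijl}-1/3$ as an affine function of the last two coordinates of $u\in\Delta_3$.

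We have $|f|<2q^{-3}$ at each of $u_i(b)$, $u_i(a'+b'')$ and $u_i(a)$. In these coordinates, the last two points differ from the first by $V_iy'/7$ and $V_iy''/7$. Therefore

$$|\nabla f\cdot V_iy'|\le28q^{-3},\qquad|\nabla f\cdot V_iy''|\le28q^{-3}.$$

The entries of $V_iy'$ and $V_iy''$ are at most 12 in absolute value. Cramer's rule and (10) give $\|\nabla f\|_\infty=O(1/q)$, so $|f|=O(1/q)$ on all of $\Delta_3$.

Evaluating at the vertices, for each $l$, gives $\max_j\|x_{ij}-o\|_\infty=O(1/q)$. This contradicts Lemma 2 and proves (7).

**Step E. Complete the Proof.**

**Step E.1. The labels do not help.** Put $\xi=\omega\zeta/(4H)$. Fix a stationary policy, a cell and a memory. The $D$ labels of that memory are a uniform sample without replacement.

Compare the policy's probability of the first action, averaged over these labels, with its average over all labels. The two differ by more than $\xi$ with probability at most $2e^{-2D\xi^2}$ (Hoeffding, 1963).

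The learner's output is determined by the $T$ states it receives. It therefore belongs to a set of at most $|\mathcal S|^T$ policies that does not depend on $(v,\phi)$, where $|\mathcal S|=6nD|\mathcal M|$. Since $\log|\mathcal S|$ grows only logarithmically in $D$, we can choose $D$, independently of the learner, so that

$$12n|\mathcal M|\,|\mathcal S|^Te^{-2D\xi^2}\le1/20 .$$

Labels are redrawn at every step. The process of cells and memories under $\pi$ is thus governed by the per-memory averages of $\pi$. With probability at least $19/20$, these are all within $\xi$ of $\bar\pi$, and then

$$\|J(\pi)-J(\bar\pi)\|_\infty\le H\xi=\omega\zeta/4.\tag{11}$$

**Step E.2. From imbalance to suboptimality.** Write $x=x^{\rm out}$. In a fresh run of $\bar\pi$, each $\hat x_{ij}$ is the empirical law of $k$ independent samples of $x_{ij}$. The maximal inequality for these $9n$ sub-Gaussian coordinates gives

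$$\mathbb E\|\hat x-x\|_\infty\le\sqrt{\log(18n)/(2k)} .$$

By (6) and the choice of $k$, we obtain $\mathbb E\|b(\hat x)-b(x)\|_1\le\zeta/4$.

The first $3k$ rounds have total weight $1-\gamma^{6kn}\le\zeta/4$ in (4). In each later round, the outcome of block $i$ has law $\mathbb E\sum_ju_i(b(\hat x))_j\,x_{ij}$. Hence, for every $i$,

$$\Big\|\frac{J_{i\cdot}(\bar\pi)}{\omega}-\sum_ju_i(b(x))_j\,x_{ij}\Big\|_\infty\le\frac\zeta2.\tag{12}$$

With probability at least $9/10$, both (7) and (11) hold. Together with (12), they give a block with $\|J_{i\cdot}(\pi)/\omega-o\|_\infty\ge\zeta/4$.

The vector $J_{i\cdot}(\pi)/\omega$ lies in $\Delta_3$, so one of its entries is at most $1/3-\zeta/8$. Consequently,

$$G(\pi)-G^*\ge\frac{\omega\zeta}{8}\ge\frac{q^{-16}}{32n}.$$

Averaging over $(v,\phi)$ yields a member on which this holds with probability at least $9/10$. Finally, $H=O(q^{111}m\log m)$. This proves (c) for a suitable absolute constant $C$. ∎

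**Remark 3 (A Solver from $\rho$ Alone Is Insufficient).** Take $m=2$. The first action $l\in\{1,2\}$ leads to a state whose label hides $l$. The second action earns one unit for objective $l$ if it equals $l$, and nothing otherwise. There are no further rewards.

For every $w$, one of the two constant policies is optimal from $\rho$. Their uniform mixture gives each objective half of its maximum.

Now let a Markov policy ignore the label and choose action 1 with probabilities $\alpha$ and $\alpha'$ in the two steps. It gives some objective at most a fraction $\min\{\alpha\alpha',(1-\alpha)(1-\alpha')\}\le1/4$ of its maximum. By the argument of Step E.1, with enough labels, any learner with a fixed sample budget returns, with high probability, a Markov policy whose returns are arbitrarily close to those of such a policy.
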